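# Pruning Provably Beats Direct Training: An Exponential Separation via Memory Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a large network and then pruning it often gives a better small model than training a small model directly. Existing analyses bound the loss of the pruned network, but they do not exclude that a better way of training small models would do equally well. We exclude this, unconditionally, on an explicit angle regression task indexed by a dimension $d$. A randomly initialized two-layer convolutional network of polynomial width, trained by plain online SGD for polynomially many steps, can be pruned by greedy forward selection to a *single neuron* with population loss $O(1/d)$. In contrast, *every* one-pass learning algorithm with $d^2/25$ bits of memory needs $2^{\Omega(d)}$ examples to improve on the constant prediction by more than $1/d$. This much memory suffices to train networks $\Omega(d/\log d)$ times larger than the pruned one, and the bound holds for any architecture, initialization and optimizer. On the same task, re-training a pruned network fails, and the initial network contains no small winning lottery ticket. The main tool is a memory–sample lower bound for chains of noisy hints, which a wide network decodes one after another.

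## 1 Introduction

A common way to obtain a small accurate network is to train a large one and remove most of it (Han et al., 2016). Since the small network can represent the solution, it is natural to ask why the large one was needed. This question lies behind the lottery ticket hypothesis (Frankle & Carbin, 2019), the debate on re-training pruned architectures (Liu et al., 2019), and methods that keep a model sparse throughout training (Evci et al., 2020).

Ye et al. (2020a) asked whether pruning is provably better than direct training. For greedy forward selection of $n$ neurons, they proved a loss of $O(1/n^2)$ under an over-parameterization condition, and compared it with the known $O(1/n)$ bound for gradient descent. Both are upper bounds, so the comparison does not show that direct training does worse. Even a lower bound for gradient descent would leave room for another optimizer or initialization. We therefore study a stronger question.

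**The Direct Training Problem:** *Is there a task on which ordinary training of a large network, followed by pruning, produces a small accurate model in polynomial time, while no efficient procedure that stays small throughout training can do so?*

We answer it positively for training on a stream of fresh examples.

**Training Large and Pruning Succeeds.** The large network has one hidden layer and i.i.d. random initialization. It is trained with batch size one and a constant step size, without added noise, regularization or staged training. After polynomially many steps, greedy selection returns one neuron with loss at most $4/d$.

**Every Direct Training Method Fails.** The only property of direct training that we use is that its state between examples is small. The pruned neuron has $d+3$ parameters. We allow the competitor $d^2/25$ bits and unlimited computation, and show that it needs exponentially many examples. The large network serves as working memory: it stores intermediate knowledge that is needed to find the solution and can be discarded afterwards.

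**Inheriting vs. Re-training.** Ye et al. (2020a) advocate keeping the trained weights of the subnetwork. Liu et al. (2019) re-initialize them, and Frankle & Carbin (2019) rewind them to their initial values. On our task the first choice succeeds, and the other two fail for every small subnetwork.

The task is constructed for the proof, and its loss is periodic in the network output. Section 3.5 discusses these limitations.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\mathrm i=\sqrt{-1}$. Logarithms are natural. Throughout, $d$ is a sufficiently large even integer.

## 2 Problem and Method

**Network and loss.** An input $x=(x_0,\dots,x_{d+1})$ consists of $d+2$ patches in $\mathbb R^{d+2}$. A neuron is a convolutional filter followed by sum pooling:
$$
\sigma(x;\theta_i)=b_i\sum_{j=0}^{d+1}\sigma_+(a_i^\top x_j),\qquad \sigma_+(z)=\max(-1,\min(z,1)),
$$
where $\theta_i=[a_i,b_i]$ and $\sigma_+'(z)=\mathbf 1\{|z|<1\}$. A nonempty multiset $S$ of elements of $[N]$ defines the subnetwork
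$$
f_S=\frac1{|S|}\sum_{i\in S}\sigma(\cdot\,;\theta_i).
$$
Labels are angles, written as complex numbers $y$ with $|y|=1$. A complex-valued predictor $h$ has population loss
$$
\mathcal L[h]=\tfrac12\,\mathbb E|h(x)-y|^2 .
$$
The subnetwork predicts the angle $f_S(x)$. Thus $h_S=e^{\mathrm i f_S}$, and $\mathcal L[h_S]=\mathbb E[1-\cos(f_S(x)-\arg y)]$ is the cosine loss. The constant predictor $0$ has loss $1/2$.

**Training and pruning.** Draw $a_i\sim\mathcal N(0,I)$ and uniform $b_i\in\{\pm B\}$, all independently. The $b_i$ stay fixed. In each of $T$ steps, draw a fresh example $(x,y)$ and update
$$
a_i\leftarrow a_i-\eta N\,\nabla_{a_i}\tfrac12|h_{[N]}(x)-y|^2,\qquad i\in[N]. \tag{1}
$$
Then apply the greedy forward selection of Ye et al. (2020a): start from $S=\emptyset$ and repeatedly add the neuron that gives the smallest loss.

**Direct training.** An *$s$-bit learner* reads i.i.d. examples $X_0,X_1,\dots$ once and keeps a state $m_t\in\{0,1\}^s$, updated by
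$$
m_{t+1}=F_t(m_t,X_t).
$$
Its final state determines a predictor $h$. The maps $F_t$ and the output map are arbitrary. They may depend on an unlimited random string, independent of the task, which is not charged to memory.

This model covers minibatches, adaptive optimizers, restarts, growing or rewiring a network, and training a few parameters inside a large frozen random network, whenever the data-dependent state fits in $s$ bits.

**The task.** Let $D=d/2$. For $r<D$, let $A_r$ be a set of $d^3$ *tokens*, arranged in $d$ rows of length $d^2$. Let $A_D=[d]$, and let $A$ be the disjoint union of these sets, so that $|A|\le d^4$.

The task is specified by an unknown *key* $K\in\{\pm1\}^A$. Write $K_r$ for its restriction to $A_r$, and put $u=K_D$. For a *pattern* $\xi\in\{0,\pm1\}^A$, define
$$
\chi(\xi)=\exp\big(\mathrm i\tfrac{\pi}{4}\langle K,\xi\rangle\big).
$$
The nonzero entries of $\xi$ are always independent uniform signs. There are two kinds of examples.

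- With probability $1-1/d$ we draw a *main example*. The support of $\xi$ is $A_D$, and $y=\chi(\xi)$.
- For each $r\in[D]$, with probability $q=2/d^2$ we draw a *hint of level $r$*. The support consists of one uniform token of $A_r$, called the *fresh token*, and, if $r>1$, one independent uniform token from each row of $A_{r-1}$. Each label $y\in\{\pm1,\pm\mathrm i\}$ has probability $\frac14\big(1+\delta\operatorname{Re}(\bar y\chi(\xi))\big)$. Hence $\mathbb E[y\mid\xi]=\frac\delta2\chi(\xi)$.

A hint carries a faint signal about one entry of $K_r$, masked by $d$ entries of $K_{r-1}$.

To encode $\xi$ as an input, give each token $\alpha\notin A_D$ a vector $z_\alpha\in\mathbb R^2$ of length $\rho$. The directions of these vectors are distinct multiples of $\pi/d^4$ in $[0,\pi)$. Set $x_0=(\tau\xi|_{A_D},0)\in\mathbb R^d\times\mathbb R^2$. Each token $\alpha\notin A_D$ in the support fills one further patch with $(0,\xi_\alpha z_\alpha)$, in a fixed order. The remaining patches are zero. The input and the pattern determine each other.

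We use the following values, which we have not tried to optimize:
$$
\delta=d^{-3},\quad \rho=d^{36},\quad \tau=d^{-52},\quad B=d^{50},\quad \eta=d^{-300},\quad T=d^{315}.
$$

## 3 Theoretical Analysis

We show that:

*i) Training a network of polynomial width and pruning it gives loss $O(1/d)$ in polynomial time.*

*ii) Every learner with $d^2/25$ bits has essentially trivial loss for exponentially long.*

*iii) Small subnetworks cannot be trained in isolation, however they are chosen.*

Proofs are in Appendix A.

### 3.1 Polynomial-Time Guarantee for Pruning

**Theorem 1 (Train, then prune).** *Let $K$ be any key and let $d^{130}\le N\le 2^d$. With probability at least $1-2^{-d}$, after $T$ steps of (1), every nonempty multiset $S$ satisfies*
$$
\mathcal L[h_S]\le 4/d .
$$
*In particular, this holds for the full network and for the single neuron chosen in the first step of greedy forward selection.*

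The network learns the key level by level. Hints of level $1$ are unmasked and teach it $K_1$. Once $K_{r-1}$ is stored in the weights, the forward pass cancels the mask on hints of level $r$, and their gradients teach it $K_r$. Each entry of $K_1,\dots,K_{D-1}$ is stored by its own group of neurons. The last part $u$ is written into every neuron. Pruning discards the earlier parts and keeps $u$.

**Remark.** Exact arithmetic is not needed. The theorem also holds if every update is rounded to a multiple of $d^{-500}$ (Appendix B.1). The large network is then a learner with $O(\log d)$ bits per weight.

### 3.2 Exponential Lower Bound for Direct Training

**Theorem 2 (No direct training).** *There is an absolute constant $c>0$ with the following property. Let $K$ be uniformly random. Every learner with at most $d^2/25$ bits that reads at most $2^{cd}$ examples outputs, with probability at least $1-2^{-cd}$, a predictor with*
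$$
\mathcal L[h]\ge \frac12-\frac1d .
$$

By averaging, every such learner fails on some fixed key, whereas Theorem 1 holds for all keys.

The memory threshold is optimal up to a constant, since Gaussian elimination recovers $u$ from main examples with $O(d^2)$ bits. An example can be stored in $O(d\log d)$ bits, so the learner has room for many complete examples and many copies of the pruned model.

### 3.3 Why Small Learners Cannot Use the Hints

Main examples alone amount to parity learning, which is hard with small memory (Raz, 2016). We must show that the hints, which make the task easy for SGD, do not help a small learner.

For $1\le k\le D+1$, let $Q_k$ be the distribution of examples in which the labels of all hints of level at least $k$ are replaced by uniform elements of $\{\pm1,\pm\mathrm i\}$. Then $Q_{D+1}$ is the true distribution. Under $Q_D$, the hints do not depend on $u$.

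**Theorem 3 (The last level is invisible).** *Fix $u$ and a deterministic learner with at most $d^2/2$ bits that reads $2^{D-1}$ examples. The learner may depend on $u$. With probability at least $1-2^{-d}$ over uniform $K_1,\dots,K_{D-1}$, the laws of its final state under $Q_{D+1}$ and $Q_D$ are within total variation distance $60/d$.*

It is not enough to observe that $K_{r-1}$ does not fit in memory. A learner can store some hints of level $r$ and recover only the entries needed to unmask them. However, a memory full of hints carries little signal, because $\delta s\ll1$. The learner must therefore repeat this operation, and each repetition requires the same kind of work one level lower. The costs multiply along the chain, whereas for the wide network they add. Our proof makes this precise for arbitrary learners, using an entropy potential on time windows of doubling length.

### 3.4 Re-training and Lottery Tickets

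**Corollary 4 (No small winning ticket).** *Let $N=d^{130}$ and let $K$ be uniform. Fix a one-pass training routine that stores $O(\log d)$ bits per parameter, including optimizer state, and reads at most $2^{cd}$ examples. There is a constant $c'>0$ such that the following holds with probability at least $1-2^{-cd/2}$. Every subnetwork with at most $c'd/\log d$ neurons, trained in isolation from its original initialization, has loss at least $1/2-1/d$. The same holds with fresh initialization.*

All subnetworks are covered at once. The subnetwork may therefore be chosen after training the large network, or even with knowledge of the key.

### 3.5 Further Discussion

Our results show that no general small-memory method can replace training a large network and pruning it. They do not show that natural data has the structure of our task, and the polynomial exponents are far from practical. The result concerns the value of the large network and does not rank selection rules, since every subnetwork is good in Theorem 1.

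Two features of the setting matter for the proof. First, both sides use each example once. Repeated access to an external data set is a form of memory that Theorem 2 does not cover. Second, the periodic loss is what lets the forward pass cancel a mask. We leave open whether an exponential separation against all small-memory learners holds for fully connected two-layer networks with a real output and the squared loss.

## 4 Related Works

**Guarantees for Pruning.** Ye et al. (2020a) analyzed greedy forward selection, and Ye et al. (2020b) obtained exponential rates for a reweighted variant. Wang et al. (2026) study width-independent compression of deep networks. Malach et al. (2020) show that large random networks contain accurate subnetworks. These works establish what pruning can achieve, while Theorem 2 limits the alternatives.

**Limits of Small Models.** Safran & Shamir (2018) exhibit spurious local minima in narrow ReLU networks. Edelman et al. (2023) prove trade-offs between width, data and time for sparse parities, in which width acts as parallel search. Kumar et al. (2024) give an information-theoretic obstacle to pruning at initialization for robust interpolation. Our bound covers all small-memory learners, and a polynomial increase in time cannot make up for the missing width.

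**Memory–Sample Trade-offs.** We use the parity lower bound of Raz (2016) as a black box. Garg et al. (2021) showed that label noise strengthens such bounds. The closest conceptual precedent is Dudeja & Hsu (2024), who explain over-parameterized estimators for tensor PCA by memory lower bounds, with polynomial gaps. Brown et al. (2022) show that learning can require much more memory than the final classifier, with bounds that weaken as the sample size grows. Steinhardt et al. (2016) and Feldman (2017) simulate statistical query algorithms in limited memory. Their memory bounds grow with the description length of the task or with the inverse query tolerance, both of which are large here.

**Emulation by SGD.** Abbe & Sandon (2020) construct specially wired and initialized networks on which SGD emulates any efficient learner, including Gaussian elimination. Together with Raz's theorem, this separates those networks from small-memory learners. The emulation reads individual examples from the gradients. Our network is randomly initialized, its progress is driven by mean gradients, and the small model is one of its neurons.

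**Origins of the Construction.** Easy examples are known to help gradient descent learn parities (Daniely & Malach, 2020; Abbe et al., 2023). Learning features in sequence is the staircase mechanism of Abbe et al. (2022), and a similar decoding wave occurs in spatially coupled codes (Kudekar et al., 2011). Masking with a few entries of a table too large to store comes from bounded-storage cryptography (Maurer, 1992). Lemma 5 uses the linearization idea of lazy training (Chizat et al., 2019). The new steps are the chain of noisy masks and the proof that its cost multiplies for every small learner.

## 5 Conclusion

We gave a task on which training a large network and pruning it to one neuron takes polynomial time, while every one-pass method that stays small needs exponentially many examples. The size needed to find a model can therefore be much larger than the size needed to represent it, even when plain SGD is enough to find it. On this task, the benefit of pruning lies in the inherited weights.

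## Appendix A: Proofs

The proofs use Lemmas 5 and 6, which are stated and proved in Appendix B.

### A.1 Proof of Theorem 1

Let $\xi^{(t)}$ be the pattern drawn at step $t$. Let $\ell'_t=\operatorname{Im}(\bar y\,e^{\mathrm i f_{[N]}(x)})\in[-1,1]$ be the derivative of the loss with respect to the network output at that step. Define
$$
G(t)=-\sum_{t'<t}\ell'_{t'}\,\xi^{(t')}\in\mathbb R^A,\qquad \kappa=\eta B^2\rho=d^{-164}.
$$
Fix an initialization for which Lemma 5 holds. With the rates $\kappa_\alpha\le\kappa$ from that lemma, put $g_\alpha=\kappa_\alpha G_\alpha$ and $e=g-\frac\pi4K$. Initially $|e_\alpha|=\pi/4$, and each step changes $e_\alpha$ by at most $\kappa$.

**Step 1: the drift.** Suppose $\|e\|_\infty\le1$ up to time $t$. Then $\|g\|_\infty\le1.8$ up to that time, so Lemma 5(a) applies. Let $\varsigma=1$ for main examples and $\varsigma=\delta/2$ for hints, so that $\mathbb E[y\mid\xi]=\varsigma\chi(\xi)$. Up to an error of $d^{-12}$, the conditional mean of $\ell'_t\xi_\alpha^{(t)}$ given the past is
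$$
\mathbb E\big[\varsigma\,\xi_\alpha\sin\langle e,\xi\rangle\big]=\Lambda_\alpha\sin e_\alpha,\qquad
\Lambda_\alpha=\mathbb E\Big[\varsigma\,\mathbf 1\{\xi_\alpha\ne0\}\prod_{\beta\ne\alpha:\ \xi_\beta\ne0}\cos e_\beta\Big].
$$
The equality follows by averaging over the signs of $\xi$. All the cosines are positive, so $\Lambda_\alpha\ge0$.

Let $\alpha\in A_r$, and suppose also that $|e_\beta|\le1/d$ on $A_{r-1}$. This condition is empty for $r=1$. Keeping only the hints whose fresh token is $\alpha$ gives
$$
\Lambda_\alpha\ge q\,d^{-3}\,\tfrac\delta2\,\cos(1/d)^d\ge \tfrac12d^{-8}.
$$
Under this condition,
$$
\Lambda_\alpha|\sin e_\alpha|-d^{-12}\ge \tfrac15d^{-9}\qquad\text{whenever }\tfrac1{2d}\le|e_\alpha|\le1. \tag{2}
$$

**Step 2: the noise.** The martingale part of $e_\alpha$ has increments at most $2\kappa$. By the maximal Azuma inequality, it exceeds $d^{-2}$ in absolute value at some time up to $T$ with probability at most
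$$
2\exp\big(-d^{-4}/(8\kappa^2T)\big)=2\exp(-d^9/8).
$$
Exclude this event for all $\alpha$. Together with Lemma 5, the failure probability is at most $2^{-d}$.

Suppose that $\|e\|_\infty\le1$ before time $t$ and that $|e_\alpha|>1/(2d)$ throughout $[t',t]$. Then $e_\alpha$ has constant sign on this interval, and
$$
|e_\alpha(t)|\le|e_\alpha(t')|+2d^{-2}-\kappa_\alpha\sum_{j=t'}^{t-1}\Big(\Lambda_\alpha(j)\,|\sin e_\alpha(j)|-d^{-12}\Big). \tag{3}
$$

**Step 3: the levels converge in order.** Put $t_r=rd^{10}/\kappa$ for $0\le r<D$, and $t_D=T$. For $\alpha\in A_r$, the values of $\kappa_\alpha$ give
$$
\kappa_\alpha t_{r-1}\le d^{11},\qquad \kappa_\alpha(t_r-t_{r-1})\ge d^{10}/2.
$$
We prove by induction on $t\le T$ that
$$
\|e(t)\|_\infty\le1,\qquad |e_\alpha(t)|\le1/d\quad\text{if }\alpha\in A_r\text{ and }t\ge t_r. \tag{4}
$$
Assume (4) at all earlier times, and fix $\alpha\in A_r$. We may assume $|e_\alpha(t)|>1/(2d)$.

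*Case 1: $t\le t_{r-1}$.* Apply (3) on the longest interval ending at $t$ on which $|e_\alpha|>1/(2d)$. Its starting value is at most $\pi/4$. Since $\Lambda_\alpha\ge0$,
$$
|e_\alpha(t)|\le\pi/4+2d^{-2}+1/d\le0.9.
$$

*Case 2: $t>t_{r-1}$.* Take the longest such interval inside $[t_{r-1},t]$. Either it starts at $t_{r-1}$, where $|e_\alpha|\le0.9$ by Case 1, or its starting value is at most $1/(2d)+\kappa$. By the induction hypothesis, (2) holds at every step of the interval. Therefore
$$
|e_\alpha(t)|\le\max\Big\{0.9-\tfrac15d^{-9}\kappa_\alpha(t-t_{r-1}),\ \tfrac1{2d}+\kappa\Big\}+2d^{-2}.
$$
This is at most $1$, and it is at most $1/d$ when $t\ge t_r$. This proves (4).

**Step 4: subnetworks.** At time $T$, Lemma 5(b) and (4) show that on main examples
$$
f_S(x)=\langle\tfrac\pi4u+e^S,\ \xi|_{A_D}\rangle
$$
for some $e^S\in\mathbb R^d$ with $\|e^S\|_\infty\le2/d$. The loss on main examples is
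$$
1-\prod_{j=1}^d\cos e_j^S\le\tfrac12\sum_{j=1}^d(e_j^S)^2\le2/d.
$$
Hints have total probability $1/d$ and loss at most $2$. Hence $\mathcal L[h_S]\le4/d$. ∎

### A.2 Proof of Theorem 2

We combine Theorem 3 with the following result, which holds for arbitrary update maps $F_t$.

> **Theorem (Raz, 2016, Theorems 1 and 2).** There is $c_0>0$ with the following property. Let $\tilde u$ be uniform in $\{0,1\}^d$. A learner with at most $d^2/25$ bits that reads at most $2^{c_0d}$ pairs $(\tilde\xi,\langle\tilde u,\tilde\xi\rangle\bmod2)$, with independent uniform $\tilde\xi\in\{0,1\}^d$, outputs $\tilde u$ with probability $O(2^{-c_0d})$.

Set $c=\min(c_0/3,1/5)$. By conditioning on its random string, we may assume that our learner is deterministic.

**Step 1: success leaves few candidates.** Use the $L^2$ inner product for uniform $\xi\in\{\pm1\}^d$, and restrict $h$ to main inputs. The functions $\chi_u(\xi)=e^{\mathrm i\pi\langle u,\xi\rangle/4}$ are orthonormal, since
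$$
\langle\chi_u,\chi_{u'}\rangle=\prod_j\cos\big(\pi(u_j-u'_j)/4\big).
$$
Say that $h$ *succeeds for $u$* if $|\langle h,\chi_u\rangle|>\|h\|/d$. By Bessel's inequality, each $h$ succeeds for at most $d^2$ values of $u$. If it does not succeed for the true $u$, then
$$
\mathcal L[h]\ge\tfrac12(1-1/d)\|h-\chi_u\|^2\ge\tfrac12(1-1/d)(1-d^{-2})\ge\tfrac12-\tfrac1d.
$$
Let $p(K)$ and $p_0(K)$ be the success probabilities under $Q_{D+1}$ and $Q_D$. It suffices to prove $\mathbb E\,p\le2^{-cd}$.

**Step 2: without the last level.** Write $u=\mathbf 1-2\tilde u$ and $\xi=\mathbf 1-2\tilde\xi$, and let $|\cdot|$ denote Hamming weight. Then
$$
\chi_u(\xi)=e^{\mathrm i\pi(d-2|\tilde u|-2|\tilde\xi|)/4}\,(-1)^{\langle\tilde u,\tilde\xi\rangle}.
$$
A parity learner can thus simulate $Q_D$. It guesses $|\tilde u|\bmod4$, converts parity examples into main examples, and generates $K_1,\dots,K_{D-1}$ and all hints from its own randomness. At the end, it outputs a uniformly chosen $u$ for which $h$ succeeds, if there is one.

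This is correct with probability at least $\mathbb E\,p_0/(4d^2)$. The randomness can be fixed by averaging, so it costs no memory. Raz's theorem gives
$$
\mathbb E\,p_0=O(d^22^{-c_0d}).
$$

**Step 3: with the last level.** Let $R=\lceil2^{cd+1}\rceil$. For fixed $u$, consider the learner that runs ours $R$ times in succession and uses one more bit to record whether any run succeeded for $u$. It reads at most $2^{D-1}$ examples, and we pad it with idle steps. By Theorem 3, outside a set of keys of probability $2^{-d}$,
$$
1-(1-p)^R\le Rp_0+60/d.
$$
If also $Rp_0\le1/4$, then $(1-p)^R\ge1/2$, and so $p\le1/R$. Markov's inequality now gives
$$
\mathbb E\,p\le 1/R+4R\,\mathbb E\,p_0+2^{-d}\le2^{-cd}. \qquad ∎
$$

### A.3 Proof of Theorem 3

Put $Q=Q_1$ and $H_r=Q_{r+1}-Q_r$. The signed measure $H_r$ has total mass zero. Its density with respect to $Q$ is $\delta\operatorname{Re}(\bar y\chi(\xi))$ on hints of level $r$, and zero elsewhere. Hence, as measures,
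$$
\sum_r|H_r|\le\delta Q,\qquad Q_k\ge Q/2. \tag{5}
$$
For a measure $\mu$ on examples, write $\mu\varphi=\sum_X\mu(X)\varphi(X)$. For a scalar or vector function $V_{t+1}$ of the state at time $t+1$, write
$$
\mu V_{t+1}(m)=\sum_X\mu(X)\,V_{t+1}(F_t(m,X)).
$$
A *$k$-window* is a time interval $[j2^{k-1},(j+1)2^{k-1}]\subseteq[0,2^{D-1}]$ with $j$ an integer. Its *steps* are its integer times other than the last. Let $\mathcal P_k=\{Q_k,\dots,Q_{D+1}\}$ and $K_{<k}=(K_1,\dots,K_{k-1})$.

For each $k\in[D]$ we construct weights $w_t^k(m)\ge0$ that depend only on $K_{<k}$ and the fixed $u$. They bound the influence of the labels of hints of level at least $k$. For most keys, the following will hold for every $P\in\mathcal P_k$ and every $k$-window.

- **(Influence)** Let $V_t$ be functions from states to $[-1,1]$, defined at all times of the window and allowed to depend on the whole key. If $|V_t-PV_{t+1}|\le w_t^k$ at all steps and states, then $\sum_{r\ge k}|H_rV_{t+1}|\le w_t^k$ at all steps and states.
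- **(Budget)** Start the learner at any time of the window, in any state, and feed it examples from $P$. The expected sum of $w_t^k(m_t)$ over the remaining steps is at most $60/d$.

**Step 1: construction.** Let $w^1\equiv\delta$. Given $w^k$ with $k<D$, fix a $k$-window with last time $t^*$. Let $\Omega$ be the set of pairs (time in the window, state), and let $\varepsilon=1/|\Omega|$. Define nonnegative vectors $\nu_t(m)\in\mathbb R^\Omega$ backwards in time by
$$
\nu_{t^*}(m)=\mathbf 1_{(t^*,m)},\qquad \nu_t(m)=w_t^k(m)\,\mathbf 1_{(t,m)}+Q_k\nu_{t+1}(m), \tag{6}
$$
where $\mathbf 1_\omega$ is a coordinate vector. Thus $\nu_t(m)$ records the future visits of the learner under $Q_k$, weighted by $w^k$, together with its final state.

For a step $t$, a state $m$ and $\omega\in\Omega$, put
$$
\varphi_\omega(X)=\nu_{t+1}(F_t(m,X))(\omega)+\varepsilon,\qquad \bar\varphi_\omega=Q\varphi_\omega.
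$$
With $\operatorname{Ent}_P(\varphi)=P(\varphi\log\varphi)-(P\varphi)\log(P\varphi)$, define
$$
I_t(m)=\sum_\omega\operatorname{Ent}_Q(\varphi_\omega),\qquad
w_t^{k+1}=\min\big\{w_t^k,\ 2\delta I_t+36\,\delta\,2^{-d/2}\big\}. \tag{7}
$$
All these objects depend only on $K_{<k}$ and $u$.

**Step 2: good keys.** Call the key *good* if, for every $k<D$, step $t$ and state $m$,
$$
\sum_{r>k}\sum_\omega\big|H_r\min(\varphi_\omega,3\bar\varphi_\omega)\big|\le6\,\delta\,2^{-d/2}\sum_\omega\bar\varphi_\omega. \tag{8}
$$
Condition on $K_{<k}$. The functions $\varphi_\omega$ are then fixed, while $K_{r-1}$ is still uniform for each $r>k$. By Lemma 6, Minkowski's inequality and $Dq\le1$, the left side of (8) has $L^{d^2}$ norm at most half the right side. By Markov's inequality, (8) fails with probability at most $2^{-d^2}$.

There are at most $D\,2^D2^{d^2/2}$ triples $(k,t,m)$. So the key is good with probability at least $1-2^{-d}$. Fix a good key.

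For $k=1$, both properties follow from (5) and $\delta\le60/d$. Assume them for some $k<D$, and work in a $k$-window.

**Step 3: three bounds on $\nu$.** Budget, applied with $P=Q_k$, gives
$$
\|\nu_t(m)\|_1\le2. \tag{9}
$$
For any $\Gamma\in[-1,1]^\Omega$, the functions $V_t=\frac12\langle\nu_t,\Gamma\rangle$ satisfy the hypothesis of Influence with $P=Q_k$, by (6) and (9). For $P\in\mathcal P_k$, the difference $P-Q_k$ is a sum of distinct $H_r$ with $r\ge k$. Taking the supremum over $\Gamma$ gives
$$
\|(P-Q_k)\nu_{t+1}(m)\|_1\le2w_t^k(m). \tag{10}
$$

Next, split
$$
\varphi_\omega=\min(\varphi_\omega,3\bar\varphi_\omega)+(\varphi_\omega-3\bar\varphi_\omega)_+.
$$
Since $(z-3)_+\le z\log z-z+1$ for $z>0$, the second term has $Q$-mean at most $\operatorname{Ent}_Q(\varphi_\omega)$. We bound its contribution using (5). We bound the contribution of the first term using (8) and $\sum_\omega\bar\varphi_\omega\le3$. As $H_r$ annihilates constants, we obtain
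$$
\sum_{r>k}\|H_r\nu_{t+1}(m)\|_1\le\delta I_t(m)+18\,\delta\,2^{-d/2}. \tag{11}
$$

**Step 4: Influence for $k+1$.** Let $P\in\mathcal P_{k+1}$, and let $V$ satisfy the hypothesis of Influence on a $(k+1)$-window. Restrict $V$ to either of the two $k$-windows that it contains. Since $w^{k+1}\le w^k$, Influence for $k$ gives
$$
\sum_{r\ge k}|H_rV_{t+1}|\le w_t^k,\qquad\text{and hence}\qquad |V_t-Q_kV_{t+1}|\le2w_t^k. \tag{12}
$$
Define $\Gamma(t^*,m)=V_{t^*}(m)$ and, at steps $t$,
$$
\Gamma(t,m)=\frac{V_t(m)-Q_kV_{t+1}(m)}{w_t^k(m)},
$$
with $0/0=0$. Then $\|\Gamma\|_\infty\le2$, and backward induction using (6) gives $V_t=\langle\nu_t,\Gamma\rangle$. By (11),
$$
\sum_{r>k}|H_rV_{t+1}|\le2\delta I_t+36\,\delta\,2^{-d/2}.
$$
Together with (12), this bounds the left side by $w_t^{k+1}$.

**Step 5: Budget for $k+1$.** Consider the potential
$$
\psi(\nu)=\sum_\omega(\nu(\omega)+\varepsilon)\log(\nu(\omega)+\varepsilon)
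$$
on the convex set of nonnegative vectors with $\|\nu\|_1\le2$. Its partial derivatives are bounded in absolute value by $\log|\Omega|+3\le d^2$. So $\psi$ is $d^2$-Lipschitz in $\ell_1$, and its oscillation is at most $4d^2$.

Let $P\in\mathcal P_{k+1}$. We use the comparison of Holley & Stroock (1987). In the formula
$$
\operatorname{Ent}_P(\varphi)=\min_{z>0}P\big(\varphi\log(\varphi/z)-\varphi+z\big),
$$
the integrand is nonnegative. Thus $P\ge Q/2$ implies $\operatorname{Ent}_P\ge\frac12\operatorname{Ent}_Q$. Also, (6) and (10) give $\|P\nu_{t+1}(m)-\nu_t(m)\|_1\le3w_t^k(m)$. Consequently,
$$
\begin{aligned}
\mathbb E_P\big[\psi(\nu_{t+1}(m_{t+1}))\mid m_t=m\big]
&=\psi(P\nu_{t+1}(m))+\sum_\omega\operatorname{Ent}_P(\varphi_\omega)\\
&\ge\psi(\nu_t(m))-3d^2w_t^k(m)+\tfrac12I_t(m).
\end{aligned}
$$
Sum from any starting time and state to the end of the $k$-window. The potential telescopes, and the expected sum of $w^k$ is at most $1$ by Budget for $k$. Hence
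$$
\mathbb E_P\sum_tI_t(m_t)\le2(4d^2+3d^2)=14d^2.
$$
A $k$-window has at most $2^{d/2}$ steps. By (7), the expected sum of $w^{k+1}$ over its remaining steps is at most $28\delta d^2+36\delta$. A $(k+1)$-window consists of two $k$-windows, so the Markov property bounds its budget by
$$
56/d+72/d^3\le60/d.
$$
This completes the induction.

**Step 6: conclusion.** The whole run is one $D$-window. Given a set $E$ of final states, let $V_t(m)$ be the probability under $Q_{D+1}$ of ending in $E$ from state $m$ at time $t$. Then $V_t=Q_{D+1}V_{t+1}$. Influence gives
$$
|V_t-Q_DV_{t+1}|=|H_DV_{t+1}|\le w_t^D.
$$
Telescoping along a run under $Q_D$ and applying Budget, we get
$$
\Big|\Pr_{Q_{D+1}}(E)-\Pr_{Q_D}(E)\Big|\le\mathbb E_{Q_D}\sum_tw_t^D(m_t)\le60/d. \qquad ∎
$$

### A.4 Proof of Corollary 4

Let $n=\lfloor c'd/\log d\rfloor$. For small enough $c'$, training any fixed multiset of at most $n$ neurons uses at most $d^2/25$ bits. The initialization is independent of the key and can be placed in the learner's random string. So Theorem 2 applies to each multiset. There are at most $(N+1)^n\le2^{cd/2}$ multisets when $c'$ is small enough, and a union bound finishes the proof. ∎

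## Appendix B: Technical Lemmas

We use $G$ and $\kappa$ from Appendix A.1, and $H_r$ from Appendix A.3.

**Lemma 5 (The wide network stores a table).** *Let $d^{130}\le N\le2^d$. With probability at least $1-2^{-d-1}$, the initialization determines numbers*
$$
\kappa_\alpha\in[\kappa/2,\kappa]\quad(\alpha\notin A_D),\qquad \kappa_\alpha=d^{-304}\quad(\alpha\in A_D)
$$
*with the following property. Put $g_\alpha=\kappa_\alpha G_\alpha$. For every sequence of examples, if $\|g\|_\infty\le1.8$ up to time $t$, then at time $t$:*

*(a) Every input of the task satisfies $|f_{[N]}(x)-\langle g(t),\xi\rangle|\le d^{-12}$.*

*(b) For each $i$ there is $o_i\in\mathbb R^d$ with $\|o_i\|_\infty\le1/d$ such that $\sigma(x;\theta_i)=\langle g(t)|_{A_D}+o_i,\ \xi|_{A_D}\rangle$ on main inputs.*

**Lemma 6 (Masking).** *Let $2\le r\le D$ and $M=d^2$. Fix a real function $\varphi$ on examples, and fix all parts of the key except $K_{r-1}$, which is uniform. Then*
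$$
\big(\mathbb E|H_r\varphi|^M\big)^{1/M}\le\delta q\,2^{-d/2}\|\varphi\|_\infty.
$$

### B.1 Proof of Lemma 5

Write $a_i=(v_i,p_i)\in\mathbb R^d\times\mathbb R^2$, and define
$$
o_i=b_i\tau v_i(0),\qquad \Phi_\alpha=\frac1N\sum_ib_i\sigma_+(p_i^\top z_\alpha),\qquad \gamma=4\rho/B=4d^{-14}.
$$
Call neuron $i$ *short* if $\|p_i(0)\|\le3d^4/\rho$. Call it *attached to $\alpha$* if it is not short and $|p_i(0)^\top z_\alpha|<1$. Call it *borderline for $\alpha$* if, in addition, $|p_i(0)^\top z_\alpha|\ge1-\gamma$. Let $n_\alpha$ be the number of neurons attached to $\alpha$.

**Initialization.** With probability at least $1-2^{-d-1}$, the following hold for all $i$ and all $\alpha\notin A_D$.

1. $\|v_i(0)\|_\infty\le d$, so that $\|o_i\|_\infty\le B\tau d=1/d$.
2. $|\Phi_\alpha(0)|\le d^{-14}$ and $\|N^{-1}\sum_io_i\|_\infty\le d^{-14}$.
3. At most $9Nd^8/\rho^2$ neurons are short.
4. $N/(2\rho)\le n_\alpha\le N/\rho$, and at most $N\gamma/\rho$ neurons are borderline for $\alpha$.

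Items 1 and 2 follow from Gaussian tails and Hoeffding's inequality, because $Bd/\sqrt N\le d^{-14}$. For items 3 and 4, a neuron is short with probability at most $4.5d^8/\rho^2$. It is attached to $\alpha$ with probability $(\sqrt{2/\pi}+o(1))/\rho$, and borderline with probability at most $\sqrt{2/\pi}\,\gamma/\rho$. Chernoff's bound then applies. Each event fails with probability $e^{-\Omega(d^2)}$, and there are $2^{O(d)}$ events.

Set $\kappa_\alpha=\eta B^2\rho^2n_\alpha/N$ for $\alpha\notin A_D$, and $\kappa_\alpha=\eta B^2\tau^2$ for $\alpha\in A_D$. These have the stated values. Since $\sigma'_+$ is even, the update (1) reads
$$
\begin{aligned}
v_i&\leftarrow v_i-\eta\ell'_tb_i\,\sigma_+'(\tau v_i^\top\xi|_{A_D})\,\tau\xi|_{A_D},\\
p_i&\leftarrow p_i-\eta\ell'_tb_i\sum_{\alpha\notin A_D}\sigma_+'(p_i^\top z_\alpha)\,\xi_\alpha z_\alpha .
\end{aligned}
$$

**The patch $x_0$.** We claim that $b_i\tau v_i=o_i+g|_{A_D}$ up to time $t$. This holds initially. Whenever it holds, we have $\tau\|v_i\|_1\le2d/B<1$. The activation is then linear on $x_0$, and the next update preserves the identity. This proves (b). It also shows that $x_0$ contributes $\langle g|_{A_D},\xi|_{A_D}\rangle$ to $f_{[N]}$, up to an error of $d^{-13}$.

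**The other patches.** If neuron $i$ is neither short nor attached to a token, then $p_i$ never moves.

Let $i$ be attached to $\alpha$. The component of $p_i(0)$ orthogonal to $z_\alpha$ has length greater than $2d^4/\rho$. For $\beta\ne\alpha$, the sine of the angle between $z_\alpha$ and $z_\beta$ is at least $2/d^4$. Thus, as long as $p_i$ has moved only along $z_\alpha$ and $|p_i^\top z_\alpha|\le2$, we have
$$
|p_i^\top z_\beta|\ge4-2=2,
$$
and $p_i^\top z_\beta$ keeps its initial sign. The neuron therefore stays saturated on all other tokens, and its next update is again along $z_\alpha$.

By induction, until the neuron first saturates on $\alpha$,
$$
p_i^\top z_\alpha=p_i(0)^\top z_\alpha+\operatorname{sgn}(b_i)\lambda_\alpha,\qquad
\lambda_\alpha=\eta B\rho^2G_\alpha=\frac{Ng_\alpha}{Bn_\alpha}.
$$
After that time, $p_i$ is frozen. Here $|\lambda_\alpha|\le0.9\gamma$, which justifies the condition $|p_i^\top z_\alpha|\le2$. It also shows that only borderline neurons can saturate.

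If all $n_\alpha$ attached neurons remained unsaturated, they would change $\Phi_\alpha$ by exactly $n_\alpha B\lambda_\alpha/N=g_\alpha$. Each borderline neuron deviates from this by at most $2B\gamma/N$. Each short neuron changes $\Phi_\alpha$ by at most $2B/N$. No other neuron changes it. Hence
$$
|\Phi_\alpha-g_\alpha|\le d^{-14}+\frac{2B\gamma^2}{\rho}+\frac{18Bd^8}{\rho^2}=51d^{-14}.
$$
Since $\sigma_+$ is odd, the patch of token $\alpha$ contributes $\xi_\alpha\Phi_\alpha$ to $f_{[N]}$. The total error is at most $51(d+1)d^{-14}+d^{-13}\le d^{-12}$, which proves (a). ∎

**Rounding.** Suppose each coordinate of each update is rounded to the nearest multiple of $d^{-500}$. Zero updates remain zero, and the accumulated rounding error in each weight is at most $Td^{-500}=d^{-185}$. The identities above for pre-activations then hold up to $O(d^{-149})$. This is below all the margins used, including the margin $0.1\gamma$ for non-borderline neurons. The additional error in (a) and (b) is $O(d^{-98})$. There is room for it in (a). There is also room in Step 4 of Appendix A.1, because the expected loss on a hint is in fact at most $1+\delta/2$.

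### B.2 Proof of Lemma 6

We use Bonami's hypercontractive inequality (O'Donnell, 2014, Chapter 9). For a real multilinear polynomial $Y=\sum_U\widehat Y(U)\prod_{\alpha\in U}K_\alpha$ in independent uniform signs and for $M\ge2$,
$$
\|Y\|_M^2\le\sum_U(M-1)^{|U|}\widehat Y(U)^2.
$$

Assume $\|\varphi\|_\infty\le1$. By definition,
$$
H_r\varphi=\delta q\,\mathbb E\big[\operatorname{Re}(\bar y\chi(\xi))\,\varphi\big],
$$
where $\xi$ is a pattern of level $r$ and $y$ is an independent uniform label. By Minkowski's inequality, we may fix $y$, the fresh token and its sign. The remaining randomness in the example consists of one token $\alpha_j$ and one sign $\epsilon_j$ for each row $j\in[d]$ of $A_{r-1}$.

It suffices to show that $\|\operatorname{Re}(\zeta Z)\|_M\le2^{-d/2}$ for every fixed $\zeta$ with $|\zeta|=1$, where
$$
Z=\mathbb E_{\alpha,\epsilon}\Big[\varphi\prod_{j=1}^d\frac{1+\mathrm i\epsilon_jK_{\alpha_j}}{\sqrt2}\Big].
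$$
For $J\subseteq[d]$, write $\alpha_J=(\alpha_j)_{j\in J}$ and $\widehat\varphi(J,\alpha_J)=\mathbb E[\varphi\prod_{j\in J}\epsilon_j\mid\alpha_J]$. Each row has $M$ tokens, so
$$
Z=2^{-d/2}\sum_J\mathrm i^{|J|}\sum_{\alpha_J}M^{-|J|}\,\widehat\varphi(J,\alpha_J)\prod_{j\in J}K_{\alpha_j}.
$$
Different pairs $(J,\alpha_J)$ give different monomials. Hypercontractivity, Jensen's inequality and Parseval's identity in $\epsilon$ now give
$$
\|\operatorname{Re}(\zeta Z)\|_M^2
\le2^{-d}\sum_J\mathbb E_{\alpha_J}\widehat\varphi(J,\alpha_J)^2
\le2^{-d}\,\mathbb E_\alpha\sum_J\Big(\mathbb E_\epsilon\Big[\varphi\prod_{j\in J}\epsilon_j\Big]\Big)^2
=2^{-d}\,\mathbb E\varphi^2\le2^{-d}. \qquad ∎
$$
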